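# SHARP DISCRETIZATION ERROR BOUNDS FOR THE NUMERICAL PARTICLE FILTER OF A DIFFUSION UNDER FREQUENT ASSIMILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state equation is solved numerically, a particle filter retains an error that no increase in the number of particles removes. Han, Li and Xiu obtained error bounds that grow exponentially with the number $n$ of assimilation steps. We study this growth for smooth stochastic differential equations on a fixed time interval, observed $n$ times in Gaussian noise of fixed variance. The error is measured on smooth bounded test functions, in the limit of infinitely many particles, and is averaged over the data. No ellipticity, bracket or mixing condition is imposed. For a one-step scheme of weak order $\beta$, with bounded moments and an expansion in powers of $\sqrt{\Delta t}$, we prove that the error is $O(n^{(\beta+1)/2}\Delta t^\beta)$. For schemes of Milstein type it is $O(n^{(2\beta+1)/4}\Delta t^\beta)$. We construct examples that attain the second bound for every $\beta$, using discrete increments, and the first bound for $\beta=1$, using the Euler–Maruyama scheme. With a fixed number of steps per observation, the worst-case order in the Milstein class is therefore exactly $(2\beta-1)/4$, and the Euler–Maruyama filter need not converge.

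*2020 Mathematics Subject Classification.* Primary: 65C35; Secondary: 65C30, 60G35.

*Key words and phrases.* Data assimilation, particle filter, weak approximation, order reduction, lower bound.

## 1. Introduction

Data assimilation estimates the state of a dynamical system from a model and a sequence of noisy measurements. The particle filter (PF) does so by moving a random ensemble with the model and reweighting it at each measurement. Its convergence as the number $M$ of particles grows is well understood [2]. In practice the particles are moved by a numerical scheme with step $\Delta t$. The resulting numerical particle filter (NPF) converges to the optimal filter of the discretized model, and so a discretization error remains.

Han, Li and Xiu [8] asked how the error of the NPF depends on the assimilation step $\Delta T$. For differential equations with random inputs, they proved global bounds that grow exponentially with the number $n$ of assimilations on a fixed interval. They inferred that more frequent assimilation may increase the numerical error. Upper bounds alone cannot show whether such growth occurs, or how fast it is.

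For diffusion models, the discretization error has mostly been studied with the observation times held fixed; see [5] and, recently, [6]. Del Moral and Gerber [4] obtained a time-uniform bound of order $m^{-1}\log(1+m)$ for $m$ Euler steps per observation, under local minorization conditions. Their constant depends on the transition between observations, and hence on $\Delta T$. High-order discretizations are known for continuous observations with a fixed signal-to-noise ratio [3], where refining the grid adds no information. For exact partial observations at high frequency, Euler likelihoods of hypoelliptic models are known to give biased estimates [16].

None of these results gives the dependence on $n$ when each measurement has a fixed accuracy. Two direct arguments give partial information. A scheme of strong order $q$ has error $O(\sqrt n\,\Delta t^q)$, by coupling the observations, but this ignores the weak order. The usual weak error expansion [18] uses $2\beta+2$ derivatives, each of which costs a factor $\sqrt n$. It gives $n^{\beta+1}\Delta t^\beta$, which diverges at $\Delta t=\Delta T$ for every $\beta$.

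In this paper we consider smooth, possibly degenerate diffusions with additive Gaussian observation noise. We estimate the error $\mathcal E$ that remains at $M=\infty$, for a smooth bounded test function, averaged over data from the exact model. Under the assumptions (A0)–(A2) of Section 2, the results are as follows.

| Scheme | Upper bound on $\mathcal E$ | Matching example |
|---|---|---|
| weak order $\beta$ | $Cn^{(\beta+1)/2}\Delta t^\beta$ (Theorem 4.2) | $\beta=1$, Euler–Maruyama (Theorem 5.3) |
| weak order $\beta$, Milstein type (A3) | $Cn^{(2\beta+1)/4}\Delta t^\beta$ (Theorem 4.5) | every $\beta\ge1$ (Theorem 5.2) |

Thus the effect suggested in [8] occurs even without sampling error, but on average its size is polynomial in $n$. With a fixed number of steps per observation, the simplified second-order Taylor scheme with three-point increments has worst-case order $3/4$. The Euler–Maruyama filter can stay a fixed distance from the optimal filter as $\Delta t\to0$.

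The proofs start from the telescoping argument of Talay and Tubaro [18]. We work on windows of length $n^{-1/2}$, the scale familiar from volatility estimation under measurement noise [7, 17]. Derivatives along the noise are given a smaller weight than other derivatives, as in the gradient bounds of Kusuoka and Stroock [12] and their use in cubature [13]. Here the observation noise takes the place of their bracket condition. A further factor $n^{1/4}$ is saved by Malliavin integration by parts, a tool used for weak errors in [1], and by an energy estimate in the spirit of Zhang's $L^2$-regularity [19].

Section 2 gives the formulation. Section 3 proves the regularity estimate, and Section 4 derives the local and global error bounds. The lower bounds are proved in Section 5.

## 2. Formulation

### 2.1. State-space model

We normalize the time interval to $[0,1]$ and consider

$$dX_t=b(X_t)\,dt+\sum_{a=1}^r\sigma_a(X_t)\,dW^a_t,\qquad X_t\in\mathbb R^d, \tag{1}$$

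$$v_k=g(X_{t_k})+\zeta_k,\qquad t_k=k\Delta T,\quad \Delta T=1/n,\quad 1\le k\le n. \tag{2}$$

The $\zeta_k$ are independent standard Gaussian vectors, and $X_0$, $W$, $\zeta$ are independent. Call a function *moderate* if it is smooth and it and each of its derivatives grow at most polynomially. We assume:

**(A0)** The functions $b,\sigma_a,g$ and the test function $\varphi$ are moderate. The function $\varphi$ and the first derivatives of $b,\sigma_a$ are bounded. All moments of $X_0$ are finite.

Vector fields are identified with first-order operators, and $\sigma$ is the matrix with columns $\sigma_1,\dots,\sigma_r$. The generator of (1) is

$$L=\sigma_0+\tfrac12\sum_{a=1}^r\sigma_a^2,\qquad \sigma_0=b-\tfrac12\sum_{a=1}^r(D\sigma_a)\sigma_a .$$

The index $a$ always ranges over $1,\dots,r$.

For a possibly random quantity $Z$ depending on a starting point $x$, we write $Z=O(\kappa)$ if, for each $p<\infty$,

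$$\|Z\|_{L^p}\le C(1+|x|)^C\kappa .$$

Constants may depend on $p$, the model, the scheme and $\varphi$. They never depend on $n$, $\Delta t$, the times involved or the observations.

### 2.2. Numerical schemes

Each assimilation interval is divided into $m\ge1$ steps of length $h=\Delta t=1/(nm)$. The scheme is

$$\widetilde X_{t+h}=\widetilde X_t+\Phi(\widetilde X_t),\qquad \widetilde X_0=X_0,$$

where the random increment function $\Phi$ is drawn independently at each step. Fix an integer $\beta\ge1$, and from now on put $q=2\beta+2$.

**(A1)** The increment has an expansion

$$\Phi(x)=\sum_{i=1}^{q}h^{i/2}\Phi_i(x)+O(h^{(q+1)/2}),\qquad \Phi_1=\sum_a\xi^a\sigma_a .$$

Each $\Phi_i$ is a finite linear combination of fixed moderate vector fields. The random coefficients, including the $\xi^a$, have all moments, and their joint law does not depend on $h$.

**(A2)** When $X$ and $\widetilde X$ start from $x$, we have $\widetilde X_t=O(1)$ for $t\le1$, and $\mathbb E\psi(\widetilde X_h)-\mathbb E\psi(X_h)=O(h^{\beta+1})$ for each fixed $\psi\in C_c^\infty$.

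We say that the scheme is of *Milstein type* if in addition the following holds.

**(A3)** For an antisymmetric random matrix $\lambda$ with all moments, possibly zero,

$$\Phi_2=b+\tfrac12\sum_{a,a'}(D\sigma_{a'})\sigma_a\,(\xi^a\xi^{a'}-\delta_{aa'}+\lambda_{aa'}).$$

For coefficients that are bounded with all their derivatives, (A1)–(A3) cover the Milstein scheme with or without Lévy areas, the simplified second-order Taylor scheme [10, Section 14.2], the Ninomiya–Victoir scheme [14], and cubature on Wiener space of degree $2\beta+1$ [13]. The Euler–Maruyama scheme satisfies (A1) and (A2) with $\beta=1$, but in general not (A3).

### 2.3. Optimal filter and numerical error

Let $\mathcal N$ be the standard Gaussian density. For $v=(v_1,\dots,v_n)$, define

$$\gamma_v(\varphi)=\mathbb E\Big[\varphi(X_1)\prod_{k=1}^n\mathcal N\big(v_k-g(X_{t_k})\big)\Big],\qquad p(v)=\gamma_v(1),\qquad \pi_v=\gamma_v/p(v).$$

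Thus $p$ is the density of the data and $\pi_v$ is the optimal filter. Define $\widetilde\gamma_v,\widetilde p,\widetilde\pi_v$ in the same way from $\widetilde X$.

For fixed $n,m,v$, the NPF estimate of $\varphi$ converges in mean square to $\widetilde\pi_v(\varphi)$ as $M\to\infty$, because $\varphi$ and the likelihoods are bounded [2]. By dominated convergence, its mean absolute error on data from (1)–(2) tends to

$$\mathcal E(\varphi)=\int|\widetilde\pi_v(\varphi)-\pi_v(\varphi)|\,p(v)\,dv .$$

We also use the unnormalized error $\mathcal E^\circ(\varphi)=\int|\widetilde\gamma_v(\varphi)-\gamma_v(\varphi)|\,dv$. In particular, $\mathcal E^\circ(1)=\|\widetilde p-p\|_1$ is the mean relative error of the likelihood. The identity $p(\widetilde\pi-\pi)=\widetilde\gamma-\gamma-(\widetilde p-p)\widetilde\pi$ gives

$$\mathcal E(\varphi)\le\mathcal E^\circ(\varphi)+\|\varphi\|_\infty\,\mathcal E^\circ(1). \tag{3}$$

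With $\widetilde v_k=g(\widetilde X_{t_k})+\zeta_k$, duality gives

$$\mathcal E^\circ(\varphi)=\sup_{F\in C_c^\infty,\ |F|\le1}\big|\mathbb E\,\varphi(\widetilde X_1)F(\widetilde v)-\mathbb E\,\varphi(X_1)F(v)\big|. \tag{4}$$

All estimates below are uniform in $F$.

## 3. Regularity of the exact propagator

Set

$$\tau=\varepsilon^2=\lceil\sqrt n\,\rceil/n,\qquad\text{so that}\qquad \varepsilon\le1,\quad 1\le n\varepsilon^4\le4,\quad h\le\varepsilon^4. \tag{5}$$

The length $\tau$ is a multiple of $h$, and an interval $(s,s+\tau]$ contains at most $n\tau$ observation times.

We attach to the state a record $y=(y_1,\dots,y_n)$, whose $k$th entry is overwritten by the observation at time $t_k$. The state and the record form a Markov process, with propagator

$$Q_{s,t}f(x,y)=\mathbb E f(X_t,Y).$$

Here $X_s=x$, and $Y_k=g(X_{t_k})+\zeta_k$ if $s<t_k\le t$, while $Y_k=y_k$ otherwise. For grid times, define $\widetilde Q_{s,t}$ in the same way from the scheme. One step factors as

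$$Q_{t-h,t}=PR_t,\qquad \widetilde Q_{t-h,t}=\widetilde PR_t .$$

The operators $P$ and $\widetilde P$ are the exact and numerical one-step transitions in $x$. The operator $R_t$ records an observation if $t$ is an observation time, and is the identity otherwise.

Give weight $0$ to multiplication by a moderate function, weight $1$ to each $\sigma_a$, and weight $2$ to each $\partial/\partial x_i$. Let $\mathcal D_w$ be the linear span of their compositions of total weight at most $w$. Every moderate vector field belongs to $\mathcal D_2$, and so does $L$.

**Definition 3.1.** A family of moderate functions $f(x,y)$ is *regular* if $Bf=O(\varepsilon^{-w})$, uniformly in $y$, for every $w$ and each fixed $B\in\mathcal D_w$.

Derivatives in $y$ are not required to be bounded uniformly over the family. With $D$ denoting differentiation in $x$, regularity is equivalent to

$$D^{i+j}f(x,y)\,[\sigma_{a_1}(x),\dots,\sigma_{a_i}(x),\,\cdot\,,\dots,\,\cdot\,]=O(\varepsilon^{-i-2j})\qquad\text{for all }i,j\ge0. \tag{6}$$

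Indeed, a derivative falling on an argument $\sigma_a(x)$ turns it into a general vector, which raises $i+2j$ by one. Thus (6) implies regularity by the Leibniz rule. Conversely, the expression in (6) is $\sigma_{a_1}$ applied to one of type $(i-1,j)$, minus expressions of type $(i-2,j+1)$. By induction on $i$, its components are given by operators in $\mathcal D_{i+2j}$.

The functions $\varphi(x)F(y)$ in (4) are regular. Products of regular functions are regular. If $f$ is regular and $B\in\mathcal D_w$, then $\varepsilon^wBf$ is regular.

**Lemma 3.2.** *[Propagation of regularity] Assume (A0). If $f$ is regular, then $Q_{s,t}f$ and $R_tf$ are regular, uniformly in $0\le s\le t\le1$.*

*Proof.* For $\alpha=(z,\eta)\in\mathbb R^r\times\mathbb R^d$, put $x^\alpha=x+\varepsilon\sigma(x)z+\varepsilon^2\eta$. By (6), it suffices to show that every $\alpha$-derivative of $Q_{s,t}f(x^\alpha,y)$ at $\alpha=0$ is $O(1)$.

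Let $\chi=1$ if $t-s\ge\tau$, and $\chi=0$ otherwise. When $\chi=1$, we use the noise to cancel the displacement $\varepsilon\sigma(x)z$. Let $X^\alpha$ start from $x^\alpha$ at time $s$ and solve

$$dX^\alpha_{t'}=\big[b(X^\alpha_{t'})-\chi\varepsilon^{-1}\mathbf 1_{\{t'\le s+\tau\}}\sigma(X^\alpha_{t'})z\big]dt'+\sigma(X^\alpha_{t'})\,dW_{t'} .$$

Write $X=X^0$, let $Y$ be its record, and set

$$G^\alpha=\big(g(X^\alpha_{t_k})-g(X_{t_k})\big)_{s<t_k\le t},\qquad \Lambda^\alpha=\exp\big(G^\alpha\cdot\zeta-\tfrac12|G^\alpha|^2\big).$$

The Cameron–Martin formula, applied to $W$ and then to $\zeta$, gives

$$Q_{s,t}f(x^\alpha,y)=\mathbb E\Big[f(X^\alpha_t,Y)\,\Lambda^\alpha\,e^{\chi\,(z\cdot(W_{s+\tau}-W_s)/\varepsilon-|z|^2/2)}\Big]. \tag{7}$$

We may differentiate under the expectation. To see this, integrate first in $\zeta$, which turns $f(X_t^\alpha,Y)\Lambda^\alpha$ into a moderate function of finitely many values of $X^\alpha$.

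At $\alpha=0$ and for $s\le t'\le t$, we claim that

$$\partial_{z_a}X^\alpha_{t'}=\varepsilon\Big(1-\chi\frac{t'-s}{\tau}\Big)_+\sigma_a(x)+O(\varepsilon^2), \tag{8}$$

and that all other derivatives of positive order are $O(\varepsilon^2)$. Each derivative solves the linearized equation of (1), which has bounded coefficients, with a forcing term. By the Burkholder–Davis–Gundy and Gronwall inequalities, it suffices to estimate the initial value and the forcing.

- The leading term in (8) is $O(\varepsilon)$ and is supported on a time interval of length at most $\varepsilon^2$. After it is subtracted, the forcing consists of integrals of this term with bounded coefficients, and of $\chi\varepsilon^{-1}\int(\sigma_a(x)-\sigma_a(X_{t'}))\,dt'$ over a subinterval of $[s,s+\tau]$. Both are $O(\varepsilon^2)$.
- A first derivative in $\eta$ has initial value $O(\varepsilon^2)$ and no forcing.
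- A higher derivative starts at zero. Its forcing contains products of at least two lower derivatives, each $O(\varepsilon)$ by induction. It also contains terms $\varepsilon^{-1}\mathbf 1_{\{t'\le s+\tau\}}dt'$ multiplied by at least one lower derivative. Both kinds contribute $O(\varepsilon^2)$.

This proves the claim. By (5), every derivative of $G^\alpha$ at zero therefore has squared Euclidean norm

$$O(n\tau\varepsilon^2+n\varepsilon^4)=O(1).$$

Given $W$, its scalar product with $\zeta$ is Gaussian with that variance. Since $G^0=0$, all derivatives of $\Lambda^\alpha$ at zero are $O(1)$. The same is true of the last factor in (7).

Finally, each derivative of $X^\alpha_t$ is either $O(\varepsilon^2)$ or, when $\chi=0$, of the form $\varepsilon\sigma_a(X_t)+O(\varepsilon^2)$. By the chain rule and (6), all derivatives of $f(X_t^\alpha,Y)$ are $O(1)$. This proves the assertion for $Q_{s,t}$. For $R_t$, use the same argument with $\chi=0$, $X^\alpha=x^\alpha$ and a single observation. □

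The lemma treats the whole interval $[s,t]$ at once. This avoids the product of $n$ stability constants that appears in [8].

## 4. Numerical convergence rate

### 4.1. Local error

**Lemma 4.1.** *[Local error] Assume (A0)–(A2). There is an operator $A\in\mathcal D_q$, independent of $n$ and $h$, such that every regular $f$ satisfies*

$$(\widetilde P-P)f=h^{\beta+1}Af+O(h^{\beta+1}\varepsilon^{1-q}). \tag{9}$$

*If (A3) also holds, then $A$ is the sum of an element of $\mathcal D_{q-1}$ and finitely many operators*

$$f\mapsto\sigma_{a_1}\cdots\sigma_{a_i}(c\,\partial^\nu f),\qquad i\ge1,\quad i+2|\nu|=q, \tag{10}$$

*with $c$ moderate.*

*Proof.* Put $\mu=\sqrt h/\varepsilon$, so that $\mu\le\varepsilon\le1$. Since $L\in\mathcal D_2$, iteration of Itô's formula gives

$$Pf=\sum_{k=0}^{\beta+1}\frac{h^k}{k!}L^kf+O(\mu^{q+2}).$$

Next expand $f(x+\Phi(x),y)$ by Taylor's formula to order $q$. Uniformly for $x'$ on the segment from $x$ to $x+\Phi(x)$, we have $\Phi(x)=\sqrt h\,\sigma(x')\xi+O(h)$. By (6), the remainder is $O((\mu+\mu^2)^{q+1})=O(\mu^{q+1})$.

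Insert (A1) into the Taylor polynomial. By (6), an argument $h^{i/2}\Phi_i$ costs a factor $h^{i/2}\varepsilon^{-\min(i,2)}\le\mu^i$. The remainder in (A1) costs at most $\mu^{q+1}$. Hence

$$\widetilde Pf=\sum_{w=0}^qh^{w/2}\,\mathbb ES_wf+O(\mu^{q+1}),$$

where $S_w\in\mathcal D_w$ is the coefficient of $h^{w/2}$ in the formal substitution operator

$$Sf(x)=f\Big(x+\sum_{i\le q}h^{i/2}\Phi_i(x)\Big).$$

For a fixed $\psi\in C_c^\infty$, both expansions hold with $\mu$ replaced by $\sqrt h$. By (A2), their coefficients of $h^{w/2}$ therefore agree as differential operators for $w<q$. Since $\mu^{q+1}\le h^{\beta+1}\varepsilon^{1-q}$, we obtain (9) with

$$A=\mathbb ES_q-L^{\beta+1}/(\beta+1)!\,.$$

For the second assertion, note that $S$ preserves products and has constant term equal to the identity. Its formal logarithm is therefore a derivation, as in backward error analysis. Thus $S=\exp(\sum_ih^{i/2}\Omega_i)$ with vector fields $\Omega_i$. These are finite combinations of moderate fields, with coefficients polynomial in the random coefficients of (A1). Comparing the first two orders and using (A3), we find

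$$\Omega_1=\sum_a\xi^a\sigma_a,\qquad \Omega_2=\Phi_2-\tfrac12(D\Phi_1)\Phi_1=\sigma_0+\tfrac12\sum_{a<a'}\lambda_{aa'}(\sigma_a\sigma_{a'}-\sigma_{a'}\sigma_a).$$

The operator $S_q$ is the sum of the products $\Omega_{i_1}\cdots\Omega_{i_k}/k!$ with $i_1+\dots+i_k=q$. A product with some $i_j\ge3$ belongs to $\mathcal D_{q-1}$, because every vector field has weight at most two. In the remaining products, every term contains a factor $\sigma_a$, except for $\sigma_0^{\beta+1}/(\beta+1)!$. The same exceptional term occurs in $L^{\beta+1}/(\beta+1)!$, so it cancels in $A$.

It remains to move the factors $\sigma_a$ to the left and the partial derivatives to the right. The commutators $[\sigma_a,c]$, $[\partial_i,c]$ and $[\sigma_a,\partial_i]$ have weights at most $0$, $0$ and $2$, respectively. Each is smaller than the weight of the corresponding product. Reordering therefore produces only errors in $\mathcal D_{q-1}$, which proves (10). □

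### 4.2. Global error

**Theorem 4.2.** *[Global error: first bound] Under (A0)–(A2), for all $n,m\ge1$,*

$$\mathcal E(\varphi)+\mathcal E^\circ(\varphi)\le C\,n^{(\beta+1)/2}\Delta t^\beta .$$

*Proof.* For grid times $s\le t$, telescoping gives

$$(\widetilde Q_{s,t}-Q_{s,t})f=\sum_{s<t'\le t}\widetilde Q_{s,t'-h}(\widetilde P-P)R_{t'}Q_{t',t}f, \tag{11}$$

where $t'$ runs over the grid. If $f$ is regular, then so is $R_{t'}Q_{t',t}f$ by Lemma 3.2. Lemma 4.1 and the moment bound in (A2) yield

$$(\widetilde Q_{s,t}-Q_{s,t})f=O\big((t-s)\,h^\beta\varepsilon^{-q}\big). \tag{12}$$

Take $s=0$, $t=1$ and $f=\varphi F$. Since $\varepsilon^{-q}\le n^{(\beta+1)/2}$, the result follows from (4) and (3). □

By (5), $h^\beta\varepsilon^{-q}\le\varepsilon^{2\beta-2}\le1$. Hence (12) also gives, for regular $f$,

$$(\widetilde Q_{s,s+\tau}-Q_{s,s+\tau})f=O(\varepsilon^2). \tag{13}$$

To improve Theorem 4.2, we bound the terms (10) by fluctuations over a single window. For a scalar or vector function $f$, define

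$$\operatorname{sd}_s(f)=\big(Q_{s,s+\tau}|f|^2-|Q_{s,s+\tau}f|^2\big)^{1/2}.$$

**Lemma 4.3.** *[Integration by parts] Assume (A0). If $f$ is regular, $i\ge1$ and $s\le1-\tau$, then*

$$Q_{s,s+\tau}\big(\varepsilon^i\sigma_{a_1}\cdots\sigma_{a_i}f\big)=O\big(\operatorname{sd}_s(f)+\varepsilon\big).$$

*Proof.* Put $t=s+\tau$ and $w_\theta=(W_{s+\tau\theta}-W_s)/\varepsilon$ for $0\le\theta\le1$. We use Malliavin calculus on the Gaussian space generated by $w$ and an infinite standard Gaussian sequence, whose first entries are the observation noises of the window. This space does not depend on $n$. We recall that the divergence $\delta$, the adjoint of the Malliavin derivative, has mean zero and is bounded from $\mathbb D^{k+1,p}(H)$ to $\mathbb D^{k,p}$ for $k\ge0$ and $1<p<\infty$ [15, Section 1.5].

*Step 1: a random control.* Let $\Gamma$ be the Gram matrix in $L^2[0,1]$ of the $r+1$ functions $1$ and $\theta\mapsto w^a_1-w^a_\theta$. The cosine expansion of $w$ gives

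$$\det\Gamma=\det\sum_{k\ge1}(\pi k)^{-2}N_kN_k^{\mathsf T},$$

with independent standard Gaussian vectors $N_k\in\mathbb R^r$. For any $K\ge r$, this is at least $(\pi K)^{-2r}\det\sum_{k\le K}N_kN_k^{\mathsf T}$. The last determinant is distributed as a product of independent $\chi^2$ variables with $K,\dots,K-r+1$ degrees of freedom. Since $K$ is arbitrary, $(\det\Gamma)^{-1}$ has all moments.

Let $\rho$ be the combination of these $r+1$ functions whose coefficients form the first row of $\Gamma^{-1}$. All its Malliavin–Sobolev norms are finite, and

$$\int_0^1\rho_\theta\,d\theta=1,\qquad\int_0^1\rho_\theta\,(w_1-w_\theta)\,d\theta=0. \tag{14}$$

*Step 2: moving the state while fixing the data.* Let $J$ be the Jacobian of the flow started at $(s,x)$. Let $\nabla_a$ denote the Malliavin derivative in the direction that adds $\rho$ to $\dot w^a$. Then

$$\nabla_aX_{t'}=\varepsilon\int_0^{(t'-s)/\tau}J_{t'}J_{s+\tau\theta}^{-1}\,\sigma_a(X_{s+\tau\theta})\,\rho_\theta\,d\theta . \tag{15}$$

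The Itô process $J^{-1}\sigma_a(X)$ has drift $O(1)$ and diffusion coefficients $J^{-1}[\sigma_{a'},\sigma_a](X)$. Consequently,

$$J_tJ_{s+\tau\theta}^{-1}\sigma_a(X_{s+\tau\theta})=\sigma_a(X_t)-\varepsilon\sum_{a'}[\sigma_{a'},\sigma_a](x)\,(w_1^{a'}-w_\theta^{a'})+O(\varepsilon^2).$$

By (14), it follows that

$$\nabla_aX_t=\varepsilon\sigma_a(X_t)+O(\varepsilon^3). \tag{16}$$

Extend this direction to a direction $\Theta_a$ by also adding $-\nabla_a\big(g(X_{t_k})\big)$ to each $\zeta_k$ in the window. The derivative of the record $Y$ along $\Theta_a$ is zero.

The variables $X_{t'}$ and $J_{t'}^{\pm1}$ have Sobolev norms $O(1)$ with respect to $w$. By (15), each of the at most $n\tau$ added components has Sobolev norms $O(\varepsilon)$. Hence every Sobolev norm of $\Theta_a$ is $O(1+\varepsilon\sqrt{n\tau})=O(1)$.

*Step 3: iteration.* Let $\psi$ be regular, and let $\omega$ have all Sobolev norms $O(1)$. Since $D\psi=O(\varepsilon^{-2})$, (16) shows that the derivative of $\psi(X_t,Y)$ along $\Theta_a$ is $(\varepsilon\sigma_a\psi)(X_t,Y)+O(\varepsilon)$. Duality gives

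$$\mathbb E\big[(\varepsilon\sigma_a\psi)(X_t,Y)\,\omega\big]=\mathbb E\big[\psi(X_t,Y)\,\delta(\omega\Theta_a)\big]+O(\varepsilon).$$

The new weight $\delta(\omega\Theta_a)$ again has all Sobolev norms $O(1)$. Apply this identity $i$ times, starting from $\omega=1$. The quantity in the lemma becomes $\mathbb E[f(X_t,Y)\omega_i]+O(\varepsilon)$, with $\omega_i=O(1)$ and $\mathbb E\omega_i=0$. The Cauchy–Schwarz inequality completes the proof. □

For $F$ as in (4), set

$$u_t=Q_{t,1}(\varphi F),\qquad U_t=\big(\varepsilon^{2|\nu|}\partial^\nu u_t\big)_{|\nu|\le\beta},\qquad V_s=\operatorname{sd}_s(U_{s+\tau}).$$

By Lemma 3.2, $u_t$ and $U_t$ are regular. We write $\widetilde{\mathbb E}_sf$ for the expectation of $f$ at the numerical state and record at time $s$, started from $(X_0,0)$.

**Lemma 4.4.** *[Energy estimate] Under (A0)–(A2), with the sum taken over grid times,*

$$h\sum_{0\le s\le1-\tau}\widetilde{\mathbb E}_sV_s^2\le C\varepsilon^2 .$$

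*Proof.* Let $t=s+\tau$, so that $u_s=Q_{s,t}u_t$. Differentiate (7) in $\eta$ at $\alpha=0$. This gives

$$U_s(x,y)=\mathbb E\big[K\,U_t(X_t,Y)\big],$$

where the entries of the random matrix $K$ are fixed polynomials in the quantities $\varepsilon^{-2}\partial_\eta^\nu X^\alpha_t$ and $\partial_\eta^\nu\Lambda^\alpha$ with $|\nu|\ge1$. These quantities satisfy the following estimates.

- $\varepsilon^{-2}\partial_\eta X^\alpha_t=J_t$, with $J_t-I=O(\varepsilon)$ and $\mathbb EJ_t-I=O(\varepsilon^2)$.
- For $|\nu|\ge2$, $\varepsilon^{-2}\partial_\eta^\nu X^\alpha_t=O(\varepsilon^2)$.
- $|\partial_\eta^\nu G^\alpha|=O(\varepsilon^2\sqrt{n\tau})=O(\varepsilon)$, and so $\partial_\eta^\nu\Lambda^\alpha=O(\varepsilon)$. The latter has mean zero, because $\mathbb E[\Lambda^\alpha\mid W]=1$.

If $J_t$ is replaced by $I$ and the other quantities by zero, then $K$ becomes the identity. Hence $K-I=O(\varepsilon)$ and $\mathbb EK-I=O(\varepsilon^2)$. Separating the covariance from the product of the means, we get

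$$U_s-Q_{s,t}U_t=O(\varepsilon V_s+\varepsilon^2).$$

Since $U_s$ and $Q_{s,t}U_t$ are $O(1)$, it follows that

$$V_s^2=Q_{s,t}|U_t|^2-|U_s|^2+O(\varepsilon V_s+\varepsilon^2).$$

Young's inequality absorbs the term $\varepsilon V_s$. The function $|U_t|^2$ is regular, so (13) allows us to replace $Q$ by $\widetilde Q$:

$$V_s^2\le2\big(\widetilde Q_{s,t}|U_t|^2-|U_s|^2\big)+O(\varepsilon^2).$$

Put $e_s=\widetilde{\mathbb E}_s|U_s|^2\in[0,C]$. Then $\widetilde{\mathbb E}_sV_s^2\le2(e_{s+\tau}-e_s)+C\varepsilon^2$. When these differences are summed over $s$, at most $\tau/h$ positive terms survive. Multiplying by $h$ proves the lemma. □

**Theorem 4.5.** *[Global error: second bound] Under (A0)–(A3), for all $n,m\ge1$,*

$$\mathcal E(\varphi)+\mathcal E^\circ(\varphi)\le C\,n^{(2\beta+1)/4}\Delta t^\beta .$$

*Proof.* For a grid time $s<1$, let $f_s=R_{s+h}u_{s+h}$, so that $u_s=Pf_s$. There is no observation time in $(0,h)$, and hence

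$$u_s-f_s=\int_0^hQ_{0,h'}Lf_s\,dh' .$$

Lemma 3.2, applied to $\varepsilon^2Lf_s$, gives $A(u_s-f_s)=O(h\varepsilon^{-q-2})=O(\varepsilon^{2-q})$. By (9) and (11), the difference in (4) is therefore at most

$$h^\beta\varepsilon^{-q}\Big(h\sum_{0\le s<1}\big|\widetilde{\mathbb E}_s[\varepsilon^qAu_s]\big|+C\varepsilon\Big). \tag{17}$$

The function $\varepsilon^qAu_s$ is regular. In particular, the times $s<\tau$ contribute at most $C\tau$ inside the parentheses. For $s\ge\tau$, (13) gives

$$\big|\widetilde{\mathbb E}_s[\varepsilon^qAu_s]\big|\le\widetilde{\mathbb E}_{s-\tau}\big|Q_{s-\tau,s}(\varepsilon^qAu_s)\big|+C\varepsilon^2 .$$

Decompose $A$ as in Lemma 4.1. The part in $\mathcal D_{q-1}$ contributes $O(\varepsilon)$. To each term (10), apply Lemma 4.3 with $f=c\,\varepsilon^{2|\nu|}\partial^\nu u_s$. Here $|\nu|\le\beta$, and $c(X)$ changes by $O(\varepsilon)$ over the window. Thus $\operatorname{sd}_{s-\tau}(f)=O(V_{s-\tau}+\varepsilon)$, and

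$$Q_{s-\tau,s}(\varepsilon^qAu_s)=O(V_{s-\tau}+\varepsilon).$$

By the Cauchy–Schwarz inequality, the moment bounds and Lemma 4.4, the expression in parentheses in (17) is at most $C\varepsilon$. Hence

$$\mathcal E^\circ(\varphi)\le Ch^\beta\varepsilon^{1-q}\le Ch^\beta n^{(2\beta+1)/4}.$$

Inequality (3) completes the proof. □

## 5. Examples and lower bounds

In both examples the state has a constant coordinate $\theta$, equal to $0$ or $1$ with equal probability. The exact data density $p$ is the same for both values, so the optimal filter learns nothing about $\theta$. We fix a smooth compactly supported function $\varphi$ of $\theta$, with $\varphi(0)=0$ and $\varphi(1)=1$. Let $\widetilde p_0$ and $\widetilde p_1$ be the data densities under the scheme, given $\theta=0$ and $\theta=1$.

**Lemma 5.1.** *In this situation,*

$$\mathcal E(\varphi)\ge\tfrac1{12}\|\widetilde p_1-p\|_1-\tfrac16\|\widetilde p_0-p\|_1 .$$

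*Proof.* We have $\pi_v(\varphi)=1/2$ and $\widetilde\pi_v(\varphi)=\widetilde p_1/(\widetilde p_0+\widetilde p_1)$. Put $Z=|\widetilde p_1-\widetilde p_0|$. On the set $\{\widetilde p_1<p\}$ we have $\widetilde p_0+\widetilde p_1\le2p+Z$, and therefore

$$p\,\big|\widetilde\pi_v(\varphi)-\tfrac12\big|\ge\frac{pZ}{2(2p+Z)}\ge\frac{\min(p,Z)}6\ge\frac{p-\widetilde p_1-|\widetilde p_0-p|}{6}.$$

Integrate over this set, using $\int(p-\widetilde p_1)_+=\frac12\|\widetilde p_1-p\|_1$. □

### 5.1. Brownian motion with non-Gaussian increments

Let $\xi$ be a real random variable with all moments. Suppose that its moments agree with those of a standard Gaussian up to order $2\beta+1$, but not at order $q=2\beta+2$. The Gauss–Hermite rule with $\beta+1$ nodes provides such a variable for every $\beta$. For $\beta=1$ it is a fair sign. For $\beta=2$ it is the usual three-point variable with values $0,\pm\sqrt3$.

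Consider the model

$$d\theta=0,\qquad dx=\theta\,dW^1+\frac{1-\theta}{\sqrt r}\sum_{a=1}^rdW^a,\qquad x(0)=0,\qquad g(\theta,x)=x. \tag{18}$$

For either value of $\theta$, the process $x$ is a standard Brownian motion. Discretize (18) by replacing each Brownian increment by an independent copy of $\sqrt h\,\xi$. The simplified Taylor schemes based on $\xi$ reduce to this scheme on (18). It satisfies (A1) and (A2) by moment matching. It satisfies (A3) because $b$, $\Phi_2$ and all $(D\sigma_{a'})\sigma_a$ vanish.

**Theorem 5.2.** *[Sharpness of the second bound] For every $\beta\ge1$ and every such $\xi$, there are $r$, $n_0$ and $c>0$ for which the model (18) satisfies*

$$\mathcal E(\varphi)\ge c\,n^{(2\beta+1)/4}\Delta t^\beta\qquad\text{for all }n\ge n_0,\ m\ge1 .$$

*Proof.* Let $p^{(h)}$ be the data density for a random walk that makes a step $\sqrt h\,\xi$ in each time $h$. Then $\widetilde p_1=p^{(h)}$ and $\widetilde p_0=p^{(h/r)}$. Theorem 4.5, applied to the scalar equation $dx=dW$, gives

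$$\|\widetilde p_0-p\|_1\le C_0\,r^{-\beta}n^{(2\beta+1)/4}h^\beta,$$

with $C_0$ independent of $r$. By Lemma 5.1, it suffices to prove

$$\|p^{(h)}-p\|_1\ge c_0\,n^{(2\beta+1)/4}h^\beta \tag{19}$$

and then to choose $r$ large.

*One block.* Let $K=\lfloor\sqrt n\rfloor$ and $Z=K^{-1/2}\sum_{k=1}^K(v_{K+k}-v_k)$. Under $p^{(h)}$, the variable $Z$ is the sum of a centered Gaussian of variance $2$ and an independent sum $\sum_jc_j\xi_j$. The coefficients $c_j$ are the numbers

$$\sqrt{h/K}\,\min(i,2K-i),\qquad 1\le i<2K,$$

each repeated $m$ times. Under $p$, the same representation holds with Gaussian $\xi_j$. Uniformly in $m$,

$$\max_jc_j\le n^{-1/4},\qquad\sum_jc_j^2\le2,\qquad\sum_jc_j^q\asymp n^{-1}h^\beta K^{\beta+2}\asymp h^\beta n^{\beta/2}.$$

The $q$th cumulant $\kappa$ of $\xi$ is nonzero. As $z\to0$,

$$\log\mathbb Ee^{iz\xi}=-z^2/2+\kappa(iz)^q/q!+O(|z|^{q+1}).$$

As $n\to\infty$, uniformly in $m$, we therefore have

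$$\frac{\mathbb E_{p^{(h)}}e^{iZ}}{\mathbb E_pe^{iZ}}=\exp\Big(\big(i^q\kappa/q!+o(1)\big)\sum_jc_j^q\Big).$$

The exponent tends to zero, and $\mathbb E_pe^{iZ}\ge e^{-2}$. So, for large $n$, there is a Borel set $B$ such that the two probabilities of $\{Z\in B\}$ differ by some $d_*\ge c\,h^\beta n^{\beta/2}$.

*Many blocks.* The data contain $N=2l+1\asymp\sqrt n$ disjoint blocks of length $2K$. The corresponding copies of $Z$ use disjoint increments and noises. They are thus independent and identically distributed under either law. We use a standard tensorization bound (see [11] for a general version), whose short proof we include.

Let $\bar p$ be the average of the two probabilities of $\{Z\in B\}$. For each block, toss a coin with heads probability $\frac12+\frac12(\mathbf 1_B(Z)-\bar p)$. Under the two laws, these coins are independent with heads probabilities $\frac12\pm d_*/4$.

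For coins with heads probability $z$, the probability of a majority of heads is increasing in $z$. Its derivative is

$$N\binom{2l}{l}\big(z(1-z)\big)^l\ge c\sqrt N\qquad\text{for }|z-\tfrac12|\le\frac1{2\sqrt N}.$$

Hence $\|p^{(h)}-p\|_1\ge c\min(1,\sqrt N\,d_*)$. Since $h^\beta n^{\beta/2+1/4}\le1$, this proves (19). □

### 5.2. A linear equation with an observed invariant

Consider the model

$$d\theta=0,\qquad dx_1=\theta\,dW,\qquad dx_2=\tfrac12\theta\,dt+x_1\,dW,\qquad g=x_1^2-2\theta x_2, \tag{20}$$

with $x_1(0)=x_2(0)=0$. It satisfies (A0). By Itô's formula, $g(X_t)=0$ for all $t$, so the data are pure noise.

**Theorem 5.3.** *[Sharpness of the first bound for $\beta=1$] For the Euler–Maruyama scheme applied to (20), and for all $n,m\ge1$,*

$$\mathcal E(\varphi)\ge\frac{n\,\Delta t}{108}=\frac1{108\,m}.$$

*In particular, for fixed $m$ the error does not tend to zero as $\Delta t\to0$.*

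*Proof.* An Euler step with Gaussian increment $\sqrt h\,\xi$ changes $g$ by exactly $\theta^2h(\xi^2-1)$. Thus $\widetilde p_0=p$.

Let $Z=n^{-1/2}\sum_kv_k$, which is standard Gaussian under $p$. Under $\widetilde p_1$, it is a standard Gaussian plus an independent sum $\sum_jc_j(\xi_j^2-1)$. The $c_j$ are the numbers $hk/\sqrt n$ for $1\le k\le n$, each repeated $m$ times. Hence

$$\sum_jc_j^2\ge\frac{mh^2n^2}3=\frac1{3m}.$$

Since $|\mathbb Ee^{ic(\xi^2-1)}|=(1+4c^2)^{-1/4}$, we obtain

$$\|\widetilde p_1-p\|_1\ge\big|\mathbb E_pe^{iZ}\big|-\big|\mathbb E_{\widetilde p_1}e^{iZ}\big|\ge e^{-1/2}\Big[1-\Big(1+\frac4{3m}\Big)^{-1/4}\Big]\ge\frac1{9m}.$$

The last inequality uses concavity in $1/m$ and $e^{-1/2}(1-(7/3)^{-1/4})>1/9$. Lemma 5.1 completes the proof. □

The mechanism is the classical fluctuation of size $\sqrt{\Delta t}$ in the Euler error [9]. It is centered, so it does not spoil weak order one for a fixed observable. However, $n$ measurements resolve the invariant to accuracy $n^{-1/2}$. The numerical filter then treats the absence of this fluctuation from the data as information about $\theta$.

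**Remark 5.4.** When $r=1$, the Euler scheme with increments $\pm\sqrt h$ satisfies (A3), since $\xi^2=1$. By Theorem 4.5, its error is at most $Cn^{3/4}\Delta t\le C\Delta t^{1/4}$. On the model (20), replacing Gaussian increments by fair signs therefore restores convergence.

**Remark 5.5.** For the likelihood, the lower bounds hold for every number of particles. Any estimator $\widehat p(v)$ that is unbiased for $\widetilde p(v)$, such as the usual particle estimator, satisfies

$$\mathbb E\,|\widehat p(v)/p(v)-1|\ge\|\widetilde p-p\|_1\ge\tfrac12\|\widetilde p_1-p\|_1-\tfrac12\|\widetilde p_0-p\|_1$$

by Jensen's inequality. The two proofs above bound the right-hand side below by $c\,n^{(2\beta+1)/4}\Delta t^\beta$ and $n\Delta t/18$, respectively.

## 6. Conclusion

For smooth diffusions observed in Gaussian noise of fixed variance, frequent assimilation amplifies the data-averaged discretization error of the NPF by at most a power of $n$. For Milstein-type schemes of weak order $\beta$, the worst-case factor is exactly $n^{(2\beta+1)/4}$. For the Euler–Maruyama scheme it is exactly $n$. To guarantee convergence of that scheme on every model satisfying (A0), it is therefore necessary and sufficient that $\Delta t/\Delta T\to0$.

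The upper bounds do not cover the sampling error at finite $M$, or an arbitrary fixed data sequence. The lower bound for general $\beta$ uses non-Gaussian increments, and particular schemes with Gaussian increments may do better. We do not claim that the first bound is sharp for $\beta\ge2$.
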